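\documentclass[11pt]{amsart}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MI}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Time to Identify a Deviator in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One player leaves an agreed periodic play of a repeated game. The others
receive deterministic private signals and can communicate only through
their actions. How long can the deviator remain anonymous?

We give a polynomial-time criterion for the existence of pure strategies
with which everybody eventually learns his name, and a second one for
making his name and the date of the deviation common knowledge. Whenever
either goal can be met, finite-state strategies meet it within
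$\ell\cdot N^{O(\log\log N)}$ rounds, where $N$ is the number of action
profiles and $\ell$ is the period. The dependence on $N$ is optimal up to
the constant in the exponent: there are games with $\ell=1$ in which both
goals can be met, yet a deviator who acts at random stays anonymous to
some player for $N^{\Omega(\log\log N)}$ rounds, even against randomised
strategies.
\end{abstract}

\maketitle

\section{Introduction}

When a window is broken in a schoolyard, it may be that no child has seen
who threw the ball, although together they have seen enough. Finding the
culprit is then a matter of comparing stories. This takes time,
particularly if the culprit joins the conversation.

The same difficulty arises when an agreement in a repeated game is
enforced by the threat of punishment, or when a distributed system has to
isolate a faulty process. Berwanger and Ramanujam~\cite{BR17} formulate
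it as a synthesis problem: find strategies that follow an agreed play
and, after a unilateral deviation, make the identity of the deviator
common knowledge. They prove undecidability for games with a hidden
state. For games with an observed state, which include repeated games,
they announce an effective solution with a proof sketch; our arguments do
not use this result. They do not consider how long detection takes. Yet
this is the period during which the deviator is free from targeted
punishment, or the faulty process remains in service.

For particular forms of monitoring, identification is well understood.
Tomala~\cite{Tomala98} and Bouyer~\cite{Bouyer18} treat pure strategies
with public signals. If players observe their neighbours in a graph,
Renault and Tomala~\cite{RT98} show that two-connectivity is the
condition for passing on the deviator's name, encoded in actions, and
thereby for a folk theorem. Bouyer and Thomasset~\cite{BT19} spread the
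name epidemically by explicit messages. For general signals, Renault and
Tomala~\cite{RT04} characterise the equilibrium payoffs attainable with a
mediator. Alon et al.~\cite{AGHSS24} address a different obstacle, where
actions are visible but the prescribed strategies are random. In these
settings, the evidence is public, or is reported to a mediator, or is
held by a witness who knows the name. Under arbitrary private monitoring
it may be scattered among the players, and the deviator may interfere
with every attempt to assemble it.

In this paper, we ask how long a deviator can stay anonymous in a game
where he can be identified at all. We consider repeated games with
arbitrary deterministic signals, pure strategies, and a periodic agreed
play. A polynomial bound would be natural to expect. In fault diagnosis
for finite automata, one compares pairs of runs~\cite{JHCK01}, which
gives both a polynomial test and a polynomial delay. We show that pairs
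of plays also give an exact polynomial test for our problem. However,
already for constant agreed plays, the worst-case delay in games with $N$
action profiles is
\[
  N^{\Theta(\log\log N)}.
\]
These results hold for individual knowledge of the deviator, and for
common knowledge of the deviator together with the date. The notion
of~\cite{BR17} lies between the two. The lower bound applies to it as it
stands; the test and the upper bound apply whenever all players notice at
once that somebody has deviated. As an application, we settle the beeping
example of~\cite{BR17} for the silent play, with and without collision
detection.

For the lower bound, we build a game in which the deviator splits each
reported bit into two shares, by the inner-product encoding of
leakage-resilient storage~\cite{CG88,DDV10}. Reports about the shares are
split again, and so on. For one level of sharing, we follow the approach
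of Hadar, Liu, Polyanskiy, and Shayevitz~\cite{HLPS19}, based on the
symmetric strong data-processing inequalities of~\cite{LCV17}. Our main
technical step is a version of their argument that can be iterated, so
that the costs of the levels multiply in spite of public feedback.

\section{Games}

\paragraph{Game structure.}
We use the model of~\cite{BR17} with a single state. There is a set $I$
of $n\ge2$ players. Player~$i$ has a set $A^i$ of at least two and at
most $m$ actions. We write $A$ for the set of action profiles and
$N=|A|$ for its size, so $n\le\log N$ and $m\le N$; the symbol $\log$
denotes the binary logarithm. When $a\in A$ is played, player~$i$
receives the \emph{observation} $\beta^i(a)\in B^i$, which includes his
own action. For $T\subseteq I$, we write $a^T$ and $\beta^T(a)$ for the
actions and observations of the players in~$T$. The profile $(c,a^{-i})$
is obtained from $a$ by replacing $a^i$ with~$c$.

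A \emph{play} is a sequence $\rho=\rho_1\rho_2\dots\in A^\omega$, and a
\emph{history} is a finite prefix of one. A \emph{strategy} is a map
$s^i:(B^i)^*\to A^i$. It is \emph{finite-state} if a finite automaton
computes it. Throughout, the \emph{agreed play} $\pi$ has period~$\ell$,
that is, $\pi_{t+\ell}=\pi_t$ for all $t\ge1$.

\paragraph{Deviations and knowledge.}
Fix a strategy profile $s$ with outcome~$\pi$. An \emph{$i$-play} is a
play in which all players other than $i$ follow~$s$. The \emph{date} of
an $i$-play $\rho\ne\pi$ is the first round $t$ with $\rho_t\neq\pi_t$.
These two profiles differ only in coordinate~$i$, so $\rho$ has a unique
\emph{deviator}. Let $D^i_t$ be the set of histories of length at least
$t$ of $i$-plays with date~$t$, and let $D^i=\bigcup_t D^i_t$.

As in the exposure game of~\cite{BR17}, the players take for granted that
at most one of them departs from~$s$. Thus, we consider only histories
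that belong to an $i$-play for some~$i$. Two such histories are related
by $\sim^k$ if they give player~$k$ the same sequence of observations.
Player~$k$ \emph{knows} a set $E$ of histories at $h$ if $h'\in E$ for
all $h'\sim^k h$. A coalition has \emph{common knowledge} of $E$ at $h$
if every chain of such steps from~$h$, with $k$ ranging over the
coalition, ends in~$E$.

We distinguish three goals. Each is a requirement on every player $i$ and
every $i$-play with a date~$t$.
\begin{itemize}
\item \emph{Identification}: each player $k\ne i$ eventually knows $D^i$.
\item \emph{Detection}~\cite{BR17}: the coalition $I\setminus\{i\}$
  eventually has common knowledge of $D^i$.
\item \emph{Dating}: this coalition eventually has common knowledge of
  $D^i_t$.
\end{itemize}
A goal is \emph{possible} if some profile with outcome $\pi$ achieves it.
The profile has \emph{delay} $\Delta$ if the required knowledge always
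holds after round $t+\Delta$. Dating implies detection, and detection
implies identification, with the same delay. Notice that identification
with delay $\Delta$ is enough for a grim trigger under limit-average
payoffs: a player who has learnt the name follows $s$ for $\Delta$ more
rounds and then starts punishing.

\section{Deviator identification}

Two obstacles may arise. A group of players may never notice the
deviation, or it may be unable to decide between two explanations.

For the first, let $T\subseteq I\setminus\{i\}$ be nonempty. A profile
$p$ \emph{wakes} $(i,T)$ if there is a profile $a$ with $a^T=p^T$ such
that
\[
  \beta^T(c,a^{-i})\ne\beta^T(p)\qquad\text{for all }c\in A^i.
\]
For the second, let $i$ and $j$ be players, possibly equal. A nonempty
set $T\subseteq I\setminus\{i,j\}$ is \emph{$(i,j)$-blind} if, for all
profiles $a,\bar a$ that agree on~$T$, there are $c\in A^i$ and
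$\bar c\in A^j$ with
\[
  \beta^T(c,a^{-i})=\beta^T(\bar c,\bar a^{-j}).
\]

The following conditions range over all profiles $p$ occurring in~$\pi$,
all players~$i$, all actions $c\in A^i\setminus\{p^i\}$, and all nonempty
sets $T\subseteq I\setminus\{i\}$.
\begin{itemize}
\item[(C1)] If $\beta^T(c,p^{-i})=\beta^T(p)$, then some profile
  occurring in $\pi$ wakes $(i,T)$.
\item[(C2)] If $\beta^T(c,p^{-i})=\beta^T(\bar c,p^{-j})$, where
  $j\notin T\cup\{i\}$ and $\bar c\in A^j$, then $T$ is not
  $(i,j)$-blind. Here $\bar c=p^j$ is allowed.
\item[(C3)] If $\beta^T(c,p^{-i})=\beta^T(p)$, then $T$ is not
  $(i,i)$-blind.
\end{itemize}
Since there are at most $2^n\le N$ sets $T$, these conditions can be
checked from the table of observations in time polynomial in $N$
and~$\ell$.

\begin{theorem}\label{thm:upper}
Consider a repeated game with an agreed play of period~$\ell$.
\begin{enumerate}[(i)]
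\item Identification is possible if, and only if, \textup{(C1)} and
  \textup{(C2)} hold.
\item Dating is possible if, and only if, \textup{(C1)}, \textup{(C2)},
  and \textup{(C3)} hold.
\item If either goal is possible, one can construct a finite-state
  profile that achieves it with delay
  $\ell\cdot(n\log 2m)^{O(n)}\le\ell\cdot N^{O(\log\log N)}$.
\end{enumerate}
\end{theorem}

We say that $\pi$ has a \emph{public alarm} if
$\beta^k(c,p^{-i})\ne\beta^k(p)$ for all $p$ in~$\pi$, all players $i,k$,
and all $c\ne p^i$. In this case (C1) and (C3) are vacuous. Hence each of
the three goals is possible exactly when (C2) holds, and the delay bound
applies to detection as well.

\subsection{Necessity of the conditions}

Let $s$ be any profile with outcome~$\pi$. Suppose that a condition fails
for $p,i,c,T$, and choose $t$ with $\pi_t=p$. We construct an $i$-play
$\rho$ with date $t$ and $\rho_t=(c,p^{-i})$.

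Suppose (C1) fails. As long as the members of $T$ have received the
observations of~$\pi$, the profile $a$ prescribed by $s$ for the next
round $r$ agrees with $\pi_r$ on~$T$. Since $\pi_r$ does not wake
$(i,T)$, player~$i$ has an action that gives them the observations
$\beta^T(\pi_r)$ again. Thus they never distinguish $\rho$ from~$\pi$,
and identification fails.

Suppose (C2) or (C3) fails; in the latter case, put $j=i$ and
$\bar c=p^i$. Along with $\rho$, we construct a $j$-play $\bar\rho$ that
agrees with $\pi$ before round $t$ and has $\bar\rho_t=(\bar c,p^{-j})$.
As long as the members of $T$ have received the same observations in both
plays, the two profiles prescribed for the next round agree on~$T$.
Blindness supplies actions of $i$ in $\rho$ and of $j$ in $\bar\rho$ that
preserve this situation. If $j\ne i$, no history of $\bar\rho$ lies in
$D^i$, so identification fails. If $j=i$, none lies in $D^i_t$, so dating
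fails.

\subsection{Construction of strategies}

The players do not know which two plays they need to distinguish.
However, as there is no state, a wrong guess costs only time, and they
can try all guesses in turn.

Let $q=2\lceil\log 2m\rceil$. For players $i,j,k$ and profiles
$a,\bar a$, the set
\[
  O^k_{ij}(a,\bar a)=\{\beta^k(c,a^{-i}):c\in A^i\}\cup
  \{\beta^k(\bar c,\bar a^{-j}):\bar c\in A^j\}
\]
has at most $2m$ elements. Number them in binary. The digits and their
negations, extended arbitrarily to $B^k$, give $q$ maps
$B^k\to\{0,1\}$, which we call the \emph{tests} for this set. For any two
distinct elements $o,\bar o$ of the set, some test sends $o$ to $0$ and
$\bar o$ to~$1$.

A \emph{protocol} is a strategy profile for a fixed number of rounds, in
which some players have an input.

\begin{lemma}\label{lem:spread}
Suppose that $T\subseteq I\setminus\{i,j\}$ has no $(i,j)$-blind subset.
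There is a protocol $\mathcal P(i,j,T)$ of length at most $(nq)^{|T|}$,
with an input bit for each player outside $T\cup\{i,j\}$, that has the
following property. Consider one execution in which all inputs are $0$
and everybody except $i$ complies, and another in which all inputs are
$1$ and everybody except $j$ complies. Then each member of $T$ receives
different observation sequences in the two executions.
\end{lemma}

\begin{proof}
We use induction on $|T|$, starting with the empty protocol for
$T=\emptyset$. Otherwise, let $a,\bar a$ witness that $T$ is not blind.
In the first round, a player $k$ with an input plays $a^k$ on input~$0$
and $\bar a^k$ on input~$1$. Each $k\in T\cup\{j\}$ plays~$a^k$. If
$i\ne j$, player~$i$ plays~$\bar a^i$.

Next, for each $k\in T$ and each test $f$ for $O^k_{ij}(a,\bar a)$, the
players run a fresh copy of $\mathcal P(i,j,T\setminus\{k\})$. The input
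of $k$ is the value of $f$ on his first-round observation, and the other
inputs are unchanged. The total length is at most
$1+(n-1)q(nq)^{|T|-1}\le(nq)^{|T|}$.

In the two executions, the first profiles have the form $(c,a^{-i})$ and
$(\bar c,\bar a^{-j})$. Hence some $k\in T$ receives different
observations, and some test sends them to $0$ and $1$, respectively. By
induction, the corresponding copy distinguishes the executions for all
remaining members of~$T$.
\end{proof}

Before the players can run these protocols, they must all notice the
deviation. Let $\tau^k$ be the first round in which the observation of
$k$ differs from that along~$\pi$; we say that $k$ \emph{wakes} in this
round. Cut time into blocks of $\ell$ rounds, and label the blocks
cyclically with the $n2^n$ pairs $(i,T)$, where $i\in I$ and
$T\subseteq I$. In a round $r$ with label $(i,T)$, the \emph{alarm
schedule} prescribes a fixed witness $a$ if $\pi_r$ wakes $(i,T)$, and
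otherwise it prescribes~$\pi_r$. Put $w=n^22^n\ell$.

\begin{lemma}\label{lem:wake}
Assume \textup{(C1)}. Suppose that each strategy $s^k$ follows $\pi$
through round~$\tau^k$, and follows the alarm schedule for the next $w$
rounds. Then $t\le\tau^k\le t+w$ for all $k\ne i$, on every $i$-play with
date~$t$.
\end{lemma}

\begin{proof}
Nobody wakes before round~$t$. So, through round $t+w$, all players other
than $i$ who have woken follow the schedule. Let $T\ne\emptyset$ be the
set of players other than $i$ still asleep after a round $r$, where
$t\le r\le t+w-n2^n\ell$. They noticed nothing in round~$t$, so some
profile $p$ of $\pi$ wakes $(i,T)$. Among the next $n2^n\ell$ rounds,
there is one with label $(i,T)$ in which $\pi$ prescribes~$p$. Unless a
member of $T$ has woken earlier, all players except $i$ then play
according to the witness~$a$, because $a^T=p^T$. Hence a member of $T$
wakes. The set of sleepers can shrink at most $n-1$ times.
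\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It remains to prove sufficiency with the stated delay. The strategies
begin as in Lemma~\ref{lem:wake}. On waking, player~$k$ stores his
current observation and the residue of $\tau^k$ modulo~$3w$. Since $\ell$
divides~$3w$, every residue $e$ determines a profile $p_e$ of~$\pi$. Let
$o^k(e)$ be the stored observation if $\tau^k\equiv e$, and
$\beta^k(p_e)$ otherwise.

A \emph{guess} consists of a residue~$e$, two players $i,j$, a set
$T\subseteq I\setminus\{i,j\}$ with no $(i,j)$-blind subset, and a test
$f^k$ for $O^k_{ij}(p_e,p_e)$ for each $k\notin T\cup\{i,j\}$. A
\emph{session} goes through all guesses in a fixed order and runs
$\mathcal P(i,j,T)$ with the inputs $f^k(o^k(e))$. We pad it to length
\[
  \lambda=3wn^2(q+1)^n(nq)^n .
\]
Cut time into intervals of length~$\lambda$. After round $\tau^k+w$,
player~$k$ plays a fixed action until the next interval begins, and then
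runs a session in every interval. This needs only bounded counters, the
stored data, and the observations of the current session. Thus the
profile is finite-state, and its outcome is~$\pi$. Put
$\Delta=3w+2\lambda$, which has the required size.

Let $\rho$ be an $i$-play with date~$t$, and let $k\ne i$. Let $\bar\rho$
be a $j$-play that gives $k$ the same observations through round
$t+\Delta$. Player~$k$ wakes in the same round $\tau^k\le t+w$ in both
plays, so $\bar\rho$ has a date $\bar t\le\tau^k$. Since he observes his
own actions, he follows $s^k$ in $\bar\rho$ through round $t+\Delta$, and
therefore $j\ne k$. Lemma~\ref{lem:wake} now gives $|t-\bar t|\le w$.

We claim that $j=i$ and that, under (C3), also $\bar t=t$. Suppose not.
We will use the agreement of observations only through round
$\min(t,\bar t)+\Delta$, so we may assume $t\le\bar t$ by symmetry. With
$p=\pi_t$, we have $\rho_t=(c,p^{-i})$ for some $c\ne p^i$, and
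$\bar\rho_t=(\bar c,p^{-j})$ for some~$\bar c$. If $j=i$, then
$\bar\rho_t=p$. Let $T$ be the set of players outside $\{i,j\}$ whose
observations in round $t$ agree in the two plays. Then $k\in T$. By (C2)
or (C3), applied to the subsets of~$T$, none of them is $(i,j)$-blind.

In either play, every player $l$ other than the deviator wakes between
rounds $t$ and $t+2w$. For $e=t\bmod 3w$, it follows that $o^l(e)$ is his
observation in round~$t$. Hence there is a guess with these $e,i,j,T$ for
which all inputs are $0$ in $\rho$ and $1$ in~$\bar\rho$. Rounds
$t+3w+1,\dots,t+\Delta$ contain a full interval, during which everybody
but the respective deviator runs a session. By Lemma~\ref{lem:spread},
player~$k$ distinguishes the plays, a contradiction.

Thus $k$ knows $D^i$ after round $t+\Delta$. Under (C3), the histories of
length $t+\Delta$ in $D^i_t$ are closed under $\sim^k$ for all $k\ne i$,
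so $D^i_t$ is common knowledge.
\end{proof}

\subsection{Beeping networks}

In the example of~\cite{BR17}, the players are the nodes of a graph~$G$.
They may beep or be silent, and a silent node hears whether some
neighbour beeps. It is observed there that two-connectivity is necessary
for detection. With \emph{collision detection}, a silent node hears
whether none, one, or several of its neighbours beep.

\begin{corollary}
Let $G$ have at least three nodes, and let the agreed play be silence.
Without collision detection, identification is impossible as soon as some
node has two neighbours. With collision detection, each of the three
goals is possible if, and only if, $G$ is two-connected and, for all
$i\ne j$, every component of $G-\{i,j\}$ has a node adjacent to exactly
one of $i$ and~$j$.
\end{corollary}

\begin{proof}
Without collision detection, let $i$ and $j$ be neighbours of~$v$. A beep
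of either drowns out everything else for~$v$. So $\{v\}$ is $(i,j)$-blind
and violates (C2).

With collision detection and $i\ne j$, the $(i,j)$-blind sets are exactly
the nonempty unions of components of $G-\{i,j\}$. For such a union, take
$c=\bar a^i$ and $\bar c=a^j$. Any other nonempty $T$ contains a node $v$
with a neighbour $u\notin T\cup\{i,j\}$. Let only $u$ and $j$ beep
in~$a$, and nobody in~$\bar a$. Then $v$ hears strictly more in
$(c,a^{-i})$ than in $(\bar c,\bar a^{-j})$, for all $c,\bar c$.

Consequently, (C2) says that every component of $G-\{i,j\}$ contains a
neighbour of~$i$ (when $\bar c$ is silence), and a node adjacent to
exactly one of $i,j$ (when $\bar c$ is a beep). The former holds for all
$i\ne j$ exactly when $G$ is two-connected. In that case, any nonempty
$T\subseteq I\setminus\{i\}$ without neighbours of $i$ has a neighbour
outside $T\cup\{i\}$. Letting this node beep, as opposed to silence,
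verifies (C1) and (C3).
\end{proof}

\section{Prolonged anonymity}

We now show that the recursion in Lemma~\ref{lem:spread} reflects a real
cost. For $b\ge1$, let $\Sigma=\F_2^b\times\F_2$. A \emph{mask} is an
element $(x,y,\xi)$ of the group $\F_2^b\times\F_2^b\times\F_2$. It
splits a bit $z$ into the two \emph{shares}
\[
  u=(x,\xi),\qquad v=(y,\ \xi+\langle x,y\rangle+z)
\]
in~$\Sigma$. Together the shares determine~$z$. If the mask is uniform,
each share alone is uniform.

The game $\Gamma(d,b)$ has $2d+3$ players: two \emph{suspects} $X,Y$, a
\emph{chair}, and two \emph{relays} $L_r,R_r$ on each level
$r=1,\dots,d$. A suspect plays $\bot$ or a mask, a relay plays a bit, and
the chair plays $\bot$ or the name of a relay. In the agreed play, the
relays always play $0$ and the others always play~$\bot$.

If both suspects play $\bot$, the round is \emph{open} and everybody
observes the whole profile. Otherwise it is \emph{covered}, and the
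chair's action selects a level $r$ and a bit~$z$. If he names a relay,
these are its level and its action. If he plays~$\bot$, then $r=0$, and
$z=1$ exactly when $Y$ plays a mask. Each player observes that the round
is covered, his own action, and the chair's action. In addition:
\begin{itemize}
\item if $r<d$, the bit $z$ is split by the sum of the masks played, and
  $L_{r+1}$ observes $u$ while $R_{r+1}$ observes~$v$;
\item if $r=d$, everybody observes~$z$.
\end{itemize}
The agreed play has a public alarm, and
$N=(2^{2b+1}+1)^2(2d+1)4^d$.

Below, $\MI$ denotes mutual information and $\KL$ denotes relative
entropy, both with natural logarithms.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $b\ge64$.
\begin{enumerate}[(i)]
\item In $\Gamma(d,b)$, dating is possible with delay $2(2b+2)^d$.
\item Let a uniformly chosen suspect $\theta$ play independent uniform
  masks from the first round on. Whatever the strategies of the others,
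  the chair's observations $\Pi$ in the first $K$ rounds satisfy
  \[
    \MI(\theta;\Pi)\le (40/b)^d\,K\ln2 .
  \]
  In particular, identification requires delay at least $(b/40)^d-1$.
\end{enumerate}
\end{theorem}

The inequality also holds for randomised strategies, conditionally on all
their private or shared coins. By Fano's inequality, the chair then needs
$\Omega((b/40)^d)$ rounds even to guess $\theta$ with probability~$2/3$.

\subsection{Information in shares}

By a \emph{sharing} $(U,V)$ of a bit vector, we mean the result of
splitting its coordinates with independent uniform masks. The first lemma
is a hypercontractive estimate in the information form of
Nair~\cite{Nair14}; the passage from one coordinate to many is standard.

\begin{lemma}\label{lem:sdpi}
Let $b\ge64$ and $\eta=20/b$. If $(U,V)$ is a sharing of a fixed vector,
then every finite random variable $W$ satisfies
\[
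  \MI(U;V)-\MI(U;V\mid W)\le\eta\,\MI(W;U,V).
\]
\end{lemma}

\begin{proof}
First consider a single bit~$z$. Put
$\chi((x,\xi),(y,\zeta))=(-1)^{\xi+\zeta+\langle x,y\rangle}$. The law
$\mu$ of $(U,V)$ is uniform on the set $\{\chi=(-1)^z\}$, and
$\MI(U;V)=\ln2$. Expectations and norms of functions will refer to
independent uniform $u,v\in\Sigma$. The matrix $\chi$ is the tensor
product of a Hadamard matrix of order $2^b$ with
$\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. So its
rows and columns sum to zero, and for all $F,G:\Sigma\to\mathbb R$,
\begin{equation}\label{eq:had}
  |\E\,F(u)G(v)\chi(u,v)|\le2^{-b/2}\|F\|_2\|G\|_2 .
\end{equation}

Let $\nu$ be any law on the support of~$\mu$, and let $f,g$ be the
densities of its marginals with respect to the uniform law. With
$\varphi(t)=t\ln t-t+1$, put
\[
  \kappa=\E\,\varphi(f)+\E\,\varphi(g),\qquad
  \delta=\ln2-\MI_\nu(U;V).
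\]
Expanding the definitions gives $\kappa=\KL(\nu\|\mu)+\delta$. Let
$\gamma=\E\,f(u)g(v)\chi(u,v)$. The product of the marginals gives mass
at most $(1+|\gamma|)/2$ to the support of~$\nu$. Therefore
$\MI_\nu(U;V)\ge-\ln((1+|\gamma|)/2)$, and $\delta\le|\gamma|$.

Set $M=2^{b/4}$. Write $f-1=f_0+f_1$, where $f_0$ is supported on
$\{f\le M\}$ and $f_1$ on $\{f>M\}$, and likewise for~$g$. For
$0\le t\le M$ we have $\varphi(t)\ge(t-1)^2/(2M)$, because
$\varphi''(t)=1/t$. For $t>M$ we have $\varphi(t)\ge(t-1)(\ln M-1)$.
Hence
\[
  \|f_0\|_2^2+\|g_0\|_2^2\le2M\kappa,\qquad
  \|f_1\|_1+\|g_1\|_1\le\frac{\kappa}{\ln M-1}.
\]
Since rows and columns of $\chi$ sum to zero,
$\gamma=\E\,[f_0g_0+f_1(g-1)+f_0g_1]\chi$. We apply~\eqref{eq:had} to the
first term, and the bounds $\|g-1\|_1\le2$ and $\|f_0\|_1\le2$ to the
others. For $b\ge64$, this yields
\[
  \delta\le|\gamma|\le\Bigl(2^{-b/4}+\frac{2}{\ln M-1}\Bigr)\kappa
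  \le\frac{13}{b}\bigl(\KL(\nu\|\mu)+\delta\bigr),
\]
and so $\delta\le\eta\,\KL(\nu\|\mu)$. Averaging over the conditional
laws $\nu$ given $W$ proves the lemma for one bit.

In general, the assertion is equivalent to
\[
  \MI(W;U)+\MI(W;V)\le(1+\eta)\,\MI(W;U,V).
\]
Order the coordinates and put $W_h=(W,U_{<h},V_{<h})$. As the pairs
$(U_h,V_h)$ are independent, the chain rule gives
$\MI(W;U,V)=\sum_h\MI(W_h;U_h,V_h)$ and
$\MI(W;U)\le\sum_h\MI(W_h;U_h)$, and likewise for~$V$. It remains to sum
the one-bit inequalities.
\end{proof}

A channel from a pair $(U,V)$ to an output $\Lambda$ is
\emph{rectangular} if, for every output $\omega$, there are nonnegative
functions $F_\omega,G_\omega$ with
$\Pr(\Lambda=\omega\mid u,v)=F_\omega(u)G_\omega(v)$ for all $u,v$. The
transcript of a conversation between two parties is an example. Viewed as
a channel from the bits that were shared, such a transcript need not be
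rectangular. We restore the property by disclosing one share of each bit,
crosswise. A similar division of the inputs is used in the direct-sum
argument of~\cite{BBCR13}.

\begin{lemma}\label{lem:level}
Let $b\ge64$ and $\eta=20/b$. Let $Z=(Z^L,Z^R)$ be a random bit vector in
two parts, with sharing $U=(U^L,U^R)$, $V=(V^L,V^R)$, the masks being
independent of~$Z$. Let $\Lambda$ be obtained from $(U,V)$ through a
rectangular channel, and put $\Lambda'=(\Lambda,V^L,U^R)$. Then the
channel from $(Z^L,Z^R)$ to $\Lambda'$ is rectangular, and
\[
  \MI(Z;\Lambda')\le2\eta\,\MI(U,V;\Lambda).
\]
\end{lemma}

\begin{proof}
Given $Z=z$, the pairs $(U^L,V^L)$ and $(U^R,V^R)$ are independent, and
$(V^L,U^R)$ is uniform. Up to a constant factor, the probability that
$\Lambda'=(\omega,v^L,u^R)$ is therefore
\[
  \E\bigl[F_\omega(U^L,u^R)\mid v^L,z^L\bigr]\cdot
  \E\bigl[G_\omega(v^L,V^R)\mid u^R,z^R\bigr].
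\]
This proves rectangularity.

Fix $z$, and let $P$ be the law of $(U,V,\Lambda)$ given $Z=z$. Let $Q$
be the law obtained by feeding independent uniform $U,V$ into the same
channel; it does not depend on~$z$. Then
\[
  \KL(P\|Q)=\MI_P(U^L;V^L)+\MI_P(U^R;V^R).
\]
Under~$Q$, rectangularity makes $U$ and $V$ independent given~$\Lambda$.
Applying the chain rule in the order $\Lambda',U^L,V^R$, we get
\begin{align*}
  \KL(P\|Q)=\KL(P_{\Lambda'}\|Q_{\Lambda'})
  &+\E_P\,\KL\bigl(P_{U^L\mid\Lambda,V^L,U^R}\,\|\,
      Q_{U^L\mid\Lambda,U^R}\bigr)\\
  &+\E_P\,\KL\bigl(P_{V^R\mid\Lambda,V^L,U}\,\|\,
      Q_{V^R\mid\Lambda,V^L}\bigr).
\end{align*}
The last two terms can only decrease if we replace $Q$ by $P$ in them.
So they are at least $\MI_P(U^L;V^L\mid\Lambda,U^R)$ and
$\MI_P(U^R;V^R\mid\Lambda,V^L)$, respectively. Comparing the two
expressions and using Lemma~\ref{lem:sdpi} twice gives
\[
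  \KL(P_{\Lambda'}\|Q_{\Lambda'})\le
  \eta\,\MI_P(\Lambda,U^R;U^L,V^L)+\eta\,\MI_P(\Lambda,V^L;U^R,V^R).
\]
Under~$P$, the vector $U^R$ is independent of $(U^L,V^L)$. Thus the first
information term equals $\MI_P(\Lambda;U^L,V^L\mid U^R)$, which is at
most $\MI_P(\Lambda;U,V)$. The second is bounded in the same way.
Averaging over~$z$, we obtain
\[
  \MI(Z;\Lambda')\le\E_z\,\KL(P_{\Lambda'}\|Q_{\Lambda'})
  \le2\eta\,\MI(\Lambda;U,V\mid Z)\le2\eta\,\MI(\Lambda;U,V).
\]
The last step holds because $\Lambda$ is independent of $Z$ given
$(U,V)$.
\end{proof}

\subsection{The worst-case delay}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) A first deviation by the chair or by a relay takes place in an open
round, so it is common knowledge at once. A first deviation by a suspect
makes the round covered. Everybody then knows the date, and the relays on
level~$1$ hold $2b+2$ bits that determine the deviator.

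An honest suspect keeps playing~$\bot$. For $r=1,\dots,d$, the chair
calls on the relays of level $r$ to play their $(2b+2)^r$ bits in a fixed
order. For $r<d$, each bit either becomes public, in an open round, or
turns into $2b+2$ bits on the next level. In the former case, the next
relays use dummy bits. The bits of level $d$ all become public. After
$\sum_{r=1}^d(2b+2)^r\le2(2b+2)^d$ rounds, the deviator can be decoded
from public observations, working back through the levels. Hence his name
and the date are common knowledge.

(ii) Every round is covered. The sum of the masks is uniform and
independent of $\theta$ and of the past, whatever the honest suspect
does. We encode the chair's observations by a string $\Pi\in\{0,1\}^K$,
recording the public bit in rounds of level $d$ and $0$ in all others.
Since his strategy is fixed, this string determines his observations, and
conversely. Each \emph{node} $h\in\{0,1\}^{<K}$, seen as the transcript
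so far, determines his next action, and so has a level.

To handle the feedback, we draw an independent uniform mask for every
node in advance, and use it as the sum of the masks if that node is
reached. This does not change the law of $(\theta,\Pi)$. By induction on
the level, we define a bit $z_h$ for every node, whether or not it is
reached. Let $Z_r$ be the vector of bits on level~$r$. For $r<d$, let
$(U_{r+1},V_{r+1})$ be its sharing by the masks of these nodes.

For $h$ on level~$0$, let $z_h$ indicate whether $Y$ plays a mask after
transcript~$h$. An honest suspect has no private observations apart from
his actions, so $Z_0$ is a function of~$\theta$. If the chair names $L_r$
at~$h$, let $z_h$ be the action that her strategy prescribes there. Her
observations are determined by $h$ and by her shares at the proper
prefixes of $h$ of level $r-1$. These bits therefore form a vector
$Z_r^L$ that is a function of~$U_r$. Similarly, the bits of $R_r$ form a
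vector $Z_r^R$ that is a function of~$V_r$. Finally, $\Pi$ is obtained by
starting from the empty node and appending $z_h$ at nodes of level~$d$,
and $0$ at the others. We have a Markov chain
\[
  \theta\to Z_0\to(U_1,V_1)\to Z_1\to\dots\to(U_d,V_d)\to\Pi .
\]

The event $\Pi=\omega$ is a conjunction of conditions, each on $U_d$
alone or on $V_d$ alone. So $\Lambda_d=\Pi$ is obtained from $(U_d,V_d)$
through a rectangular channel. For $r=d-1,\dots,0$, apply
Lemma~\ref{lem:level} to $Z_r$ and $\Lambda_{r+1}$, and put
$\Lambda_r=\Lambda_{r+1}'$; for $r=0$, any division into two parts will
do. The variable $\Lambda_r$ is a function of $Z_r$ and of the masks on
levels $r$ and above, which are independent of the chain up to~$Z_r$. For
$r\ge1$, it is thus obtained from $(U_r,V_r)$ through a rectangular
channel, as the next step requires, and
\[
  \MI(U_r,V_r;\Lambda_r)=\MI(Z_r;\Lambda_r)
  \le2\eta\,\MI(U_{r+1},V_{r+1};\Lambda_{r+1}).
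\]
Since $\Lambda_0$ contains~$\Pi$, we conclude that
\[
  \MI(\theta;\Pi)\le\MI(Z_0;\Lambda_0)
  \le(2\eta)^d\,\MI(U_d,V_d;\Pi)\le(40/b)^d\,K\ln2 .
\]
If a profile identifies with delay~$\Delta$, then $\Pi$ determines
$\theta$ for $K=\Delta+1$, and the left-hand side equals $\ln2$.
\end{proof}

\begin{corollary}\label{cor:main}
Among repeated games with at most $N$ action profiles and a constant
agreed play for which identification is possible, the largest optimal
delay is $N^{\Theta(\log\log N)}$. The same holds for dating, and for
detection among games with a public alarm.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and the remark after
it. For large~$N$, take $b=d=\lfloor(\log N)/7\rfloor$. Then
$\Gamma(d,d)$ has at most $2^{7d}\le N$ profiles. By
Theorem~\ref{thm:lower}, all three goals are possible in it, and each
requires delay at least $(d/40)^d-1=N^{\Omega(\log\log N)}$.
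\end{proof}

\section{Conclusion}

For a periodic agreement in a repeated game, one can decide in polynomial
time whether deviators can be identified, while identifying them may take
superpolynomially many rounds. The cost lies in assembling the evidence.
In our examples, the date is public and two honest players jointly hold
the answer after one round. The games $\Gamma(1,b)$ also show that the
delay is unbounded already for five players. Thus a record of which
players confuse which suspects, as in the sketch of~\cite{BR17}, cannot
by itself bound the time that remains until detection.

Our construction uses both the absence of states and the periodicity of
the agreed play, since it needs every opportunity to recur. For detection
without a public alarm, we obtain (C1) and (C2) as necessary conditions,
and (C1)--(C3) as sufficient ones. We claim neither a characterisation
nor an upper bound on the delay in the remaining case.

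\end{document}
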